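# THE ORDER OF REVISIONS AND THE STABILITY OF LEARNING IN A ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

Crawford showed that a natural learning process is unstable in almost every zero-sum game with a mixed solution when the players revise their strategies simultaneously. This paper determines the orders of revision to which his theorem extends. For a class of smooth memoryless rules that includes his, the linearized process is unbounded in almost every such game unless the players eventually take turns in an exactly periodic pattern. Under every other stationary ergodic order in which both players revise, the growth is exponential and the nonlinear process is almost surely unstable, again in almost every such game. The exception is real. For each periodic pattern of turns and each size of game, one rule in the class makes the solution locally asymptotically stable in almost every game with payoffs in [0,1].

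## 1. INTRODUCTION

IT HAS BEEN KNOWN since Crawford [6] that players who shift probability toward their more successful pure strategies need not learn the solution of a zero-sum game. At a mixed solution each player is indifferent among the strategies he uses. The Jacobian of the learning process therefore has ones on its diagonal, and instability follows from its trace. Crawford [7] later went beyond zero-sum games, and Conlisk [5] proposed changes in the model to resolve the puzzle. Bailey and Piliouras [2] proved global divergence for a large family of simultaneous no-regret rules.

Crawford's players always revise at the same moment, although nothing in their situation would coordinate them. The assumption matters. In unconstrained bilinear games, gradient learners who alternate with small steps have bounded but nonconvergent orbits (Gidel et al. [10]; Bailey, Gidel, and Piliouras [1]). Mescheder, Geiger, and Nowozin [14] find neutral eigenvalues in an example where each player takes a fixed number of steps in turn. Shugart and Altschuler [18] show by a determinant argument that no schedule of nonnegative gradient steps yields convergence in bilinear games. Their argument does not separate bounded from explosive motion, since the determinant is one whenever the players move one at a time.

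Two questions remain. Which orders of revision avoid Crawford's instability? And can a change in the order alone make his process converge? I answer the first for all orders, using his criterion of boundedness of the linearized system: the players must eventually take turns periodically. The answer to the second is yes, locally, although the linearized system never converges.

The method for the first question comes from the spectral theory of Schrödinger operators. Kotani [12, 13] proved that a nonperiodic ergodic potential with finitely many values has a positive Lyapunov exponent at almost every energy. Remling [17], building on Breimesser and Pearson [3], proved that a finitely valued potential with some absolutely continuous spectrum is eventually periodic. Here the order of revisions takes the place of the potential, and the stakes of the game take the place of the energy. The analytic ideas in Section 3 are theirs. I give the adaptation in full, because the matrices differ and a player may wait arbitrarily long for his turn.

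Section 2 sets out the model. Section 3 proves instability, and Section 4 constructs the stable examples, in both cases for solutions with all probabilities positive. Section 5 removes that restriction, and Section 6 concludes.

## 2. A MODEL OF LEARNING WITH SEPARATE REVISION DATES

Player X receives $x^\top Ay$ from player Y when they use mixed strategies $x$ and $y$. Their vectors of pure-strategy returns are $u=Ay$ and $v=-A^\top x$. As in [6], there are enough plays between successive dates for sampling error to be ignored. When X revises, he replaces $x$ by $R(x,u)$. When Y revises, he replaces $y$ by $S(y,v)$. Crawford's rule, with negative probabilities truncated, is

$$R_i(x,u)=\frac{[x_i+F(u_i-x\cdot u)]_+}{\sum_k[x_k+F(u_k-x\cdot u)]_+},\qquad F(0)=0,\quad F'>0, \tag{2.1}$$

and Y uses a function $G$ in the same way.

A *schedule* is a sequence $a=a_0a_1\ldots$ of letters $X$, $Y$, $B$, indicating whether X, Y, or both revise at each date. Crawford's schedule is $BBB\ldots$. A *rota* is a periodic schedule that contains $X$ and $Y$ but not $B$.

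Until Section 5 the game is *completely mixed*: its solution $(x^*,y^*)$ is unique and has all probabilities positive. The matrix is then square, say of order $d+1\ge2$. Let $P$ be the orthogonal projection onto the space $\mathcal T$ of vectors whose components sum to zero. Uniqueness implies that $PA$ is invertible on $\mathcal T$, since a null vector could be added to $y^*$.

Call a rule *regular* if the following hold near every pair $(x^*,u^*)$ with $x^*$ positive and $u^*$ a constant vector:

(R1) $R$ is twice continuously differentiable.

(R2) $R(x,u)=x$ whenever $u$ is a constant vector.

(R3) $\partial R/\partial u=DP$ at $(x^*,u^*)$, where $D$ is symmetric and positive definite on $\mathcal T$ and depends only on $x^*$.

Rule (2.1) is regular if $F$ is $C^2$, since its derivative in $u$ is $F'(0)(I-x^*\mathbf 1^\top)(I-\mathbf 1x^{*\top})$. Projected gradient ascent and multiplicative weights are also regular.

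Let $E$ be the counterpart of $D$ for Y. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the singular values of $D^{1/2}PAE^{1/2}$ on $\mathcal T$. Write $\xi$ and $\zeta$ for the coordinates of $D^{-1/2}(x-x^*)$ and $E^{-1/2}(y-y^*)$ in the singular bases. By (R2) and (R3), a linearized revision multiplies each pair $(\xi_k,\zeta_k)$ by one of

$$L_X(\sigma)=\begin{pmatrix}1&\sigma\\0&1\end{pmatrix},\quad L_Y(\sigma)=\begin{pmatrix}1&0\\-\sigma&1\end{pmatrix},\quad L_B(\sigma)=\begin{pmatrix}1&\sigma\\-\sigma&1\end{pmatrix}, \tag{2.2}$$

with $\sigma=\sigma_k$. Put $M_t(\sigma)=L_{a_{t-1}}(\sigma)\cdots L_{a_0}(\sigma)$.

The solution is *linearly stable* if $M_t(\sigma_k)$ is bounded in $t$ for every $k$. It is *Lyapunov unstable* if orbits of the nonlinear process that start arbitrarily close to it can leave some fixed neighborhood. It is *locally asymptotically stable* if this does not happen and all nearby orbits converge to it.

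Multiplying $A$ by $s>0$ leaves the solution unchanged and multiplies each $\sigma_k$ by $s$. Integration in polar coordinates therefore gives:

(2.3) *If $Z\subset(0,\infty)$ has measure zero, so does the set of games with $\sigma_1\in Z$.*

## 3. INSTABILITY WITHOUT A ROTA

We first encode a schedule without $B$ in an analytic function. Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}$ its closure in the Riemann sphere. Replace $\sigma$ by $z=\sigma+i\varepsilon$. The matrices $L_X(z)$ and $L_Y(z)$ act on the ratio $q=\xi/\zeta$ by

$$\tau_X(q)=q+z,\qquad \tau_Y(q)=\frac{q}{1-zq}.$$

The second map adds $z$ to $-1/q$. Both send $\mathbb H$ into itself for $z\in\mathbb H$, and both are hyperbolic isometries for real $z$.

For $z\in\mathbb H$ and an infinite word $b$ in $X$ and $Y$, the nested sets $\tau_{b_0}\cdots\tau_{b_k}(\overline{\mathbb H})$ shrink to a point $m_b(z)$. If $b$ is eventually constant, this holds because $\tau_X^k(\overline{\mathbb H})$ shrinks to $\infty$ and $\tau_Y^k(\overline{\mathbb H})$ to $0$. Otherwise $XY$ occurs infinitely often in $b$. The map $\tau_X\tau_Y$ sends $\overline{\mathbb H}$ onto a compact subset of $\mathbb H$, so it is a strict hyperbolic contraction, and no factor expands distances. In this case $m_b(z)\in\mathbb H$.

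Put $\kappa(q)=(q-i)/(q+i)$ and $h_b=\kappa\circ m_b$. As a pointwise limit of holomorphic functions bounded by one, $h_b$ is holomorphic and bounded by one. It determines the first letter of $b$. Indeed, at $z=2i$ both maps preserve the positive imaginary axis, so $|m_b(2i)|\ge2$ if $b_0=X$ and $|m_b(2i)|\le1/2$ if $b_0=Y$.

We use three classical facts (see [9]):

- Bounded holomorphic functions and nonnegative harmonic functions on $\mathbb H$ have finite vertical limits at almost every real point.
- A bounded holomorphic function is determined by these limits on any set of positive measure.
- If uniformly bounded holomorphic functions converge pointwise on $\mathbb H$, their boundary values converge weak-\* in $L^\infty(\mathbb R)$. This holds because the Poisson kernels span a dense subspace of $L^1$.

The counterpart of Remling's theorem is the following.

(3.1) *If $|h_a(\sigma)|<1$ on a set $Z\subset\mathbb R$ of positive measure, then $a$ is eventually periodic.*

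To prove it, shrink $Z$ so that $m_a(Z)$ lies in a compact subset of $\mathbb H$. Write $a^t=a_ta_{t+1}\ldots$, so that $m_{a^t}=\tau_{a_t}(m_{a^{t+1}})$. For real $z$, the reflection $J(q)=-\bar q$ satisfies $J\tau_XJ=\tau_X^{-1}$ and $J\tau_YJ=\tau_Y^{-1}$. Also $\kappa\circ J=\bar\kappa$. Hence

$$\overline{h_{a^t}(\sigma)}=\kappa\,\tau_{a_{t-1}}\cdots\tau_{a_0}\big(Jm_a(\sigma)\big)\qquad(\sigma\in Z). \tag{3.2}$$

Call a two-sided word $b$ a *limit word* if there are dates $t_j\to\infty$ with $a_{t_j+k}\to b_k$ for every integer $k$. Its future is $b^+=b_0b_1\ldots$ and its past is $b^-=b_{-1}b_{-2}\ldots$. Along $t_j$, the left side of (3.2) converges weak-\* to $\overline{h_{b^+}}$.

On the right side, first replace $Jm_a(\sigma)$ by a constant in $\mathbb H$. The resulting functions of $z$ converge pointwise on $\mathbb H$ to $h_{b^-}$, whatever the constant, and so they converge weak-\* on $Z$. The same limit is therefore obtained for any measurable function of $\sigma$ with finitely many values in $\mathbb H$. Such functions approximate $Jm_a$ uniformly on $Z$ in the hyperbolic metric. The approximation error in (3.2) is uniform in $t$, because the maps $\tau$ are isometries and $\kappa$ is Lipschitz from the hyperbolic metric to the Euclidean one. Thus

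$$\overline{h_{b^+}}=h_{b^-}\quad\text{almost everywhere on }Z.$$

Two limit words with the same past consequently have the same $h_{b^+}$, and hence the same $b_0$. It follows that, for some $\ell$ and all large $t$, the letter $a_t$ is a fixed function of the preceding $\ell$ letters. Otherwise there would be pairs of arbitrarily late dates with arbitrarily long common pasts and different letters, and a subsequence would give two limit words with the same past and different $b_0$. There are finitely many blocks of length $\ell$, so (3.1) follows.

We next connect the hypothesis of (3.1) with stability. Suppose that $a$ contains no $B$ and is not eventually constant, and let $z\in\mathbb H$. Define

$$w_t=(\xi_t,\zeta_t)^\top=M_t(z)\,(-m_a(z),1)^\top.$$

Both maps satisfy $\tau(-\tau(q))=-q$, so $\xi_t/\zeta_t=-m_{a^t}(z)$. Therefore

$$Q_t:=-\operatorname{Im}(\xi_t\bar\zeta_t)=\rho_t|w_t|^2,\qquad \rho_t:=\frac{\operatorname{Im}m_{a^t}(z)}{1+|m_{a^t}(z)|^2}>0.$$

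By (2.2), a revision by X lowers $Q_t$ by $\varepsilon|\zeta_t|^2$, and a revision by Y lowers it by $\varepsilon|\xi_t|^2$. Whenever $a_ta_{t+1}=XY$, it follows that

$$Q_t-Q_{t+2}=\varepsilon|w_{t+1}|^2\ge\frac{\varepsilon\,Q_t}{(1+|z|)^2\rho_t}. \tag{3.3}$$

Occurrences of $XY$ cannot overlap. We shall also use $\|M_t^{-1}\|=\|M_t\|$, which holds because $M_t$ is $2\times2$ with determinant one.

Suppose now that $\sigma>0$ and $\|M_t(\sigma)\|\le K$ for all $t$. Every product over consecutive dates has norm at most $K^2$, so no run of one letter is longer than $K^2/\sigma$. For small $\varepsilon$, then, $XY$ occurs at least $c/\varepsilon$ times before date $1/\varepsilon$, with $c>0$ fixed.

At each date, $M_t(\sigma)^{-1}M_t(z)$ is multiplied by a matrix within $\varepsilon K^2$ of the identity. Hence $\|M_t(z)\|\le Ke^{K^2}$ for $t\le1/\varepsilon$. Summing the equality in (3.3) gives

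$$\rho_0=Q_0/|w_0|^2\ge cK^{-2}e^{-2K^2}.$$

So $m_a(\sigma+i\varepsilon)$ stays in a compact subset of $\mathbb H$ as $\varepsilon\to0$, and $|h_a(\sigma)|<1$ if the boundary value exists. By (3.1), boundedness for a set of $\sigma$ of positive measure forces $a$ to be eventually a rota.

The schedules left aside are easily treated. If $B$ occurs infinitely often, then $\det M_t(\sigma)\to\infty$. If it occurs finitely often, we discard an initial segment. If the remainder is eventually constant, $M_t(\sigma)$ grows linearly. With (2.3), this proves:

**THEOREM 3.1:** *Fix two regular rules and any schedule that is not eventually a rota. Then the solution of almost every completely mixed game fails to be linearly stable.*

Unbounded growth may be slow, and slow growth of a linearization need not imply nonlinear instability. To obtain more, let $(a_t)_{t\in\mathbb Z}$ be a stationary ergodic process in which each player revises with positive probability. Define

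$$\gamma(z)=\lim_t\frac1t\,\mathbb E\log\|M_t(z)\|=\inf_t\frac1t\,\mathbb E\log\|M_t(z)\|.$$

By the subadditive ergodic theorem, this is also the almost sure growth rate. If $B$ has positive probability, the determinant gives $\gamma(\sigma)\ge\frac12\Pr(a_0=B)\log(1+\sigma^2)>0$ for $\sigma>0$. Suppose instead that $B$ never occurs.

Let $\chi_t$ be the indicator of $a_ta_{t+1}=XY$. By (3.3),

$$\frac{\rho_t|w_0|^2}{\|M_t(z)\|^2}\le Q_t\le Q_0\exp\Big(-\frac{\varepsilon}{(1+|z|)^2}\sum_{s=0}^{t-2}\frac{\chi_s}{\rho_s}\Big).$$

The positive stationary sequence $\rho_t$ is almost surely bounded away from zero along a subsequence. The ergodic theorem therefore yields

$$2\gamma(z)\ge\frac{\varepsilon}{(1+|z|)^2}\,\mathbb E\Big[\frac{\chi_0}{\rho_0}\Big]. \tag{3.4}$$

For an upper bound, put $\ell(\xi,\zeta)=\xi+i\zeta$. If $w=(\xi,\zeta)$ has ratio $\xi/\zeta\in\mathbb H$, then $|w|\le|\ell(w)|\le\sqrt2\,|w|$. Let $e_\pm=(\pm i,1)^\top$ and $f_t(z)=\ell(M_t(z)e_+)$.

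For $|\mu|<1$ and $z\in\mathbb H$, the vector $e_++\mu e_-$ and its image under $M_t(z)$ have ratios in $\mathbb H$. So $\ell$ vanishes on none of these images, which implies $f_t(z)\ne0$ and $|\ell(M_t(z)e_-)|\le|f_t(z)|$. The images thus have length at most $2|f_t(z)|$. Letting $\mu\to\pm1$ bounds both columns of $M_t(z)$ by $|f_t(z)|$. Hence

$$\|M_t(z)\|/\sqrt2\le|f_t(z)|\le2\|M_t(z)\|.$$

Since $f_t$ is a polynomial without zeros in $\mathbb H$, the function $\log|f_t|$ is harmonic there and nondecreasing in $\varepsilon$. The locally bounded limit $\gamma=\lim t^{-1}\mathbb E\log|f_t|$ has the same properties. The nonnegative harmonic function $\partial\gamma/\partial\varepsilon$ therefore has a finite vertical limit almost everywhere.

Let $Z=\{\sigma>0:\gamma(\sigma)=0\}$. As an infimum of nonnegative continuous functions, $\gamma$ is continuous at each of its zeros. Hence $\gamma(\sigma+i\varepsilon)=O(\varepsilon)$ for almost every $\sigma\in Z$. By (3.4), Fatou's lemma, and Fubini's theorem, almost every schedule beginning with $XY$ has $|h_a|<1$ almost everywhere on $Z$.

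If $Z$ has positive measure, (3.1) now shows that $a$ is eventually periodic with positive probability. By ergodicity there is a $p$ such that, almost surely, $a_{t+p}=a_t$ for all large $t$. By stationarity this holds for all $t$, and the schedule is almost surely a rota. In every other case, (2.3) shows that $\lambda=\max_k\gamma(\sigma_k)$ is positive for almost every game.

It remains to restore the nonlinear terms, which can be done by a standard unstable-manifold estimate. Let $\Lambda(t,s)$ carry the full linearized system from date $s$ to date $t$. Oseledets' theorem [16] gives, almost surely, a basis of unit vectors $e_i$ and exponents $\lambda=\lambda_1\ge\lambda_i$ such that, as $s\to\infty$,

$$s^{-1}\log|\Lambda(-s,0)e_i|\to-\lambda_i,\qquad s^{-1}\log|\det\Lambda(-s,0)|\to-\textstyle\sum_i\lambda_i.$$

The vectors $\Lambda(-s,0)e_i$, once normalized, thus have determinant of modulus $e^{o(s)}$. Put $\delta=\lambda/4$. For $N=0$ and $e=e_1$, expansion in this basis gives an almost surely finite $K$ with

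$$|\Lambda(s,N)e|\le Ke^{-(\lambda-\delta)(N-s)},\qquad\|\Lambda(t,s)\|\le Ke^{\lambda(t-s)+\delta(N-s)}\qquad(s\le t\le N). \tag{3.5}$$

Fix a constant $K\ge1$ for which this event has positive probability. By ergodicity, (3.5) almost surely holds for infinitely many $N>0$, each with its own unit vector $e$.

For such an $N$, start the nonlinear process at the deviation $w_0=\beta\Lambda(0,N)e$. Near the solution, each revision differs from its linearization by at most $C|w|^2$. We show inductively that

$$|w_t-\beta\Lambda(t,N)e|\le\tfrac12\beta e^{-\lambda(N-t)}\qquad(0\le t\le N).$$

If this holds before date $t$, then $|w_s|\le2K\beta e^{-(\lambda-\delta)(N-s)}$ for $s<t$. The error at $t$ is then at most

$$\sum_{s<t}\|\Lambda(t,s+1)\|\,C|w_s|^2\le\frac{4CK^3\beta^2}{1-e^{-\delta}}\,e^{-\lambda(N-t)}.$$

This completes the induction for a small $\beta>0$ independent of $N$. Thus $|w_N|\ge\beta/2$, although $|w_0|\to0$ as $N\to\infty$. The result is:

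**THEOREM 3.2:** *Fix two regular rules and a stationary ergodic schedule in which each player revises with positive probability. Suppose that the schedule is not almost surely a rota. Then for almost every completely mixed game, with probability one, the linearized process grows exponentially and the solution is Lyapunov unstable.*

## 4. STABILITY WITH A ROTA

Consider a rota of period $p$, in which X and Y have $p_X$ and $p_Y$ turns. Then

$$\operatorname{tr}M_p(\sigma)=2-p_Xp_Y\sigma^2+O(\sigma^4).$$

On some interval $0<\sigma<\sigma_0$, the eigenvalues are therefore $e^{\pm i\theta(\sigma)}$, with $0<\theta<\pi/2$ and $\theta'>0$. The linearized system is bounded, and stability depends on the nonlinear terms. We shall use a convex response to supply damping, as it does in the differential equations of Brown and von Neumann [4] and Hofbauer and Sandholm [11].

Write $\Gamma=\operatorname{diag}(\sigma_k)$, $w=(\xi,\zeta)$, and $O_j$ for $O(|w|^j)$. Suppose that in some smooth local coordinates the two revisions are

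$$\xi\mapsto\xi+(\nabla U)(\Gamma\zeta)-C(\zeta)\xi+O_4,\qquad \zeta\mapsto\zeta+(\nabla V)(-\Gamma\xi)-\tilde C(\xi)\zeta+O_4. \tag{4.1}$$

Here $U$ and $V$ are polynomials equal to $\frac12|\cdot|^2$ plus terms of higher degree. The entries of the matrices $C$ and $\tilde C$ are quadratic forms, and each diagonal entry is positive definite. Suppose also that $M_p(\sigma_k)$ has eigenvalues $e^{\pm i\theta_k}$, with $\theta_k$ real and

$$\textstyle\sum_kj_k\theta_k\notin2\pi\mathbb Z\quad\text{for all integer vectors }j\text{ with }0<\sum_k|j_k|\le4. \tag{4.2}$$

Let $\Theta$ be the map over one period. We shall construct a smooth function $W$, comparable to $|w|^2$ near zero, such that

$$W\circ\Theta\le W-cW^2\qquad(c>0). \tag{4.3}$$

Then $1/W$ rises by at least $c$ in each period. The solution is thus locally asymptotically stable, and $|w_t|=O(t^{-1/2})$.

Deleting $C$, $\tilde C$, and the remainders from (4.1) leaves two maps that preserve the symplectic form $\sum_k\sigma_k\,d\xi_k\wedge d\zeta_k$. Let $\Theta_0$ be their composition over one period. We apply Birkhoff's normal form theorem (see [15, Ch. 10]). It states that a smooth symplectic map whose eigenvalues at a fixed point satisfy (4.2) can be written, in smooth local coordinates $z_k\in\mathbb C$, as

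$$z_k\mapsto z_k\exp i\Big(\pm\theta_k+\sum_lb_{kl}|z_l|^2\Big)+O_4,\qquad b_{kl}\text{ real}.$$

So $W_0=\sum_k|z_k|^2$ satisfies $W_0\circ\Theta_0=W_0+O_5$. Since the eigenvalues are distinct, its quadratic part is $\sum_kI_k(\xi_k,\zeta_k)$, with each $I_k$ positive definite and invariant under $M_p(\sigma_k)$.

Restoring the deleted terms gives $W_0\circ\Theta-W_0=H+O_5$, where $H$ is a quartic form with one contribution from each date. To compute it, put $I_k^t=I_k\circ M_t(\sigma_k)^{-1}$. At a date when X revises, complete the square:

$$I_k^t=\alpha_k\hat\xi_k^2+\beta_k\zeta_k^2,\qquad\hat\xi_k=\xi_k-c_k\zeta_k,\qquad\alpha_k,\beta_k>0.$$

Since $L_X$ fixes every displacement in the $\xi$ direction, the contribution of this date is

$$-2\sum_k\alpha_k\hat\xi_k\,\big(C(\zeta)\xi\big)_k,$$

evaluated at date $t$ of the linearized orbit.

Average over the product of the ellipses $I_k=\text{constant}$ through $w$, using independent uniform phases, and denote this average by $\langle\cdot\rangle$. At date $t$ the averaging measure is invariant under a change of sign of any one $\hat\xi_k$. The contribution therefore averages to

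$$-2\sum_k\alpha_k\big\langle\hat\xi_k^2\,C_{kk}(\zeta)\big\rangle,$$

which is negative for $w\ne0$. The same holds at Y's dates, so $\langle H\rangle$ is a negative definite quartic form.

In complex eigencoordinates, $H-\langle H\rangle$ is a sum of monomials that are not functions of the moduli alone. By (4.2), the linear period map $\Lambda$ multiplies each of them by a number other than one. Hence $H-\langle H\rangle=W_1-W_1\circ\Lambda$ for a real quartic form $W_1$. The function $W=W_0+W_1$ satisfies $W\circ\Theta-W=\langle H\rangle+O_5$, which gives (4.3).

The first application is to Crawford's own rule in a $2\times2$ game, with $F$ and $G$ smooth and $F''(0),G''(0)>0$. Let $x$ and $y$ now denote the probabilities of the first strategies. Put

$$\delta=u_1-u_2=\Delta\cdot(y-y^*),\qquad\Delta=A_{11}-A_{12}-A_{21}+A_{22}\ne0.$$

Near the solution, (2.1) changes $x$ by

$$\frac{(1-x)F((1-x)\delta)-xF(-x\delta)}{1+F((1-x)\delta)+F(-x\delta)}=F'(0)\alpha\delta+\Big[\tfrac12F''(0)\beta-F'(0)^2(1-2x)\alpha\Big]\delta^2+O(\delta^3),$$

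where $\alpha(x)=(1-x)^2+x^2$ and $\beta(x)=(1-x)^3-x^3$. Use the coordinate $s=\int_{x^*}^xdr/\alpha(r)$, and its analogue for Y. Since $\alpha'=-2(1-2x)$, the terms in $F'(0)^2\delta^2$ cancel, leaving

$$s\mapsto s+F'(0)\delta+\tfrac12F''(0)\frac{\beta(x)}{\alpha(x)}\delta^2+O(\delta^3). \tag{4.4}$$

With $r=1-2x$, we have $\beta/\alpha=r(3+r^2)/(2+2r^2)$. Its derivative in $r$ is $(3+r^4)/[2(1+r^2)^2]>0$, so its derivative in $x$ is negative.

Through degree three, the increment in (4.4) therefore consists of a function of Y's coordinate and a negative multiple of $s\delta^2$. The same is true with the players exchanged. In one dimension every polynomial is a gradient, so a linear rescaling gives (4.1), with

$$\sigma^2=F'(0)G'(0)\,\Delta^2\alpha(x^*)\alpha(y^*). \tag{4.5}$$

For payoffs in $[0,1]$ this is at most $4F'(0)G'(0)$. Condition (4.2) holds whenever $\sigma<\sigma_0$. Under strict alternation the trace is $2-\sigma^2$, so we may take $\sigma_0=\sqrt2$.

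For larger games I use a different rule. Let $\Pi$ be Euclidean projection onto the simplex, and let both players use

$$R(x,u)=\Pi\big((1-|g|^2)x+\eta(1-2x\cdot g)u\big),\qquad g=\Pi(x+\eta u)-x. \tag{4.6}$$

Let $o$ be the uniform strategy. Near a positive $x^*$ and a constant $u^*$, we have $g=\eta Pu$ and

$$R(x,u)=x+g+|g|^2(o-x)+2\big((o-x)\cdot g\big)g.$$

The rule is thus regular, with $D=\eta I$. Take for $\xi$ and $\zeta$ the coordinates of $x-x^*$ and $y-y^*$ in orthonormal singular bases of $PA$ on $\mathcal T$. Then $g=\Gamma\zeta$, and (4.1) holds without remainder, with

$$U(g)=\tfrac12|g|^2+|g|^2\,(o-x^*)\cdot g,\qquad C=|g|^2I+2gg^\top,$$

and similarly for Y.

For small $\eta$, every game of the given size with payoffs in $[0,1]$ has all $\sigma_k<\sigma_0$. Since $\theta'>0$, condition (4.2) fails only on a null set of vectors $(\sigma_1,\dots,\sigma_d)$. The map taking $A$ to $PA|_{\mathcal T}$ is a linear surjection onto the $d\times d$ matrices, and the matrices whose singular values lie in a given null set form a null set. Hence (4.2) holds for almost every game. This proves:

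**THEOREM 4.1:** *Fix a rota. In each of the following cases the solution is locally asymptotically stable, and nearby orbits are within $O(t^{-1/2})$ of it at date $t$.*

*(i) The players use Crawford's rule (2.1) with smooth $F$ and $G$, where $F''(0),G''(0)>0$ and $F'(0)G'(0)$ is below a positive constant depending only on the rota. The game is any completely mixed $2\times2$ game with payoffs in $[0,1]$. Under strict alternation the constant may be taken to be $1/2$.*

*(ii) The players use the regular rule (4.6), with $\eta>0$ below a constant depending only on the rota and the size of the game. The game is any completely mixed game with payoffs in $[0,1]$, outside a set of measure zero.*

The same construction shows that the exceptional sets in Section 3 cannot be removed. The device resembles the random dimer model of Dunlap, Wu, and Phillips [8]. Take Matching Pennies, with $A$ the $2\times2$ identity matrix, and let $F(s)=G(s)=e^s-1$. By (4.5), $\sigma=1$. The block $XY$ has trace one, so $\theta=\pi/3$, and (4.2) and (4.3) hold for it.

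By the symmetry of the game, both revisions are odd functions of $w$. We may therefore replace $W$ by its even part. The block $XXY$ has trace zero, so the block $XXYXXY$ maps $w$ to $-w+O_3$. It raises $W$ by at most $C_1W^2$, and thus lowers $1/W$ by at most $C_1$, for some constant $C_1$. Each block $XY$ raises $1/W$ by at least $c$.

Fix an integer $N>C_1/c$. Any schedule in which the blocks $XXYXXY$ are separated by at least $N$ blocks $XY$ then makes the solution locally asymptotically stable. Choose each separation to be $N$ or $N+1$ by independent tosses of a fair coin. The stationary version of this renewal process is ergodic and is almost surely not eventually periodic. Hence:

**THEOREM 4.2:** *There is a stationary ergodic schedule, almost surely not eventually periodic, under which Crawford's rule with $F(s)=G(s)=e^s-1$ makes the solution of Matching Pennies, with payoffs zero and one, both linearly stable and locally asymptotically stable.*

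## 5. EXTENSION TO SOLUTIONS WITH UNUSED STRATEGIES

Now let the matrix have any size, with at least two strategies for each player. It is standard that almost every game is *nondegenerate*: its solution is unique, every unused strategy earns strictly less than the used ones against the opponent's optimal strategy, and the used strategies form either a saddle point or a completely mixed subgame.

Consider a pair $(x^*,u^*)$ in which $u^*$ is constant on the support of $x^*$ and strictly smaller elsewhere. Call a rule *regular on faces* if, near every such pair, it maps strategies with that support to strategies with that support, and its restriction to them satisfies (R1)–(R3). In those conditions, "constant" and $\mathcal T$ now refer to the support.

For such rules the product of the two faces containing the solution is locally invariant. The linearization on it is again (2.2), and the scaling argument for (2.3) is unchanged. Instability on these faces is instability of the whole process, so Section 3 applies.

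Rules (2.1) and (4.6) are regular on faces, and they have a further property. Near a nondegenerate solution, one revision sets all of the player's unused probabilities to zero. For (2.1), the reason is that $x_i+F(u_i-x\cdot u)<0$ for each unused $i$. For (4.6), both arguments of $\Pi$ are close to $x^*+\eta u^*$. The projection subtracts a continuously varying threshold and takes positive parts, and the unused coordinates of that vector lie strictly below the threshold.

Both rules are continuous. After one period of a rota, a nearby orbit therefore lies on the two faces and is still near the solution. From then on it follows the same rule in the subgame, and Section 4 applies. If the solution is a saddle point, the orbit has already reached it.

Finally, the nondegenerate games whose solutions use two strategies of each player include a nonempty open set of games with payoffs in $[0,1]$. One obtains it by adding strictly dominated strategies to a $2\times2$ game. Together these observations give:

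**THEOREM 5.1:** *Fix the size of the game, with at least two strategies for each player.*

*(i) For rules that are regular on faces, Theorems 3.1 and 3.2 hold for almost every game without a pure saddle point.*

*(ii) Theorem 4.1(i) holds for every nondegenerate game with payoffs in $[0,1]$ whose solution uses two strategies of each player. Theorem 4.1(ii) holds for almost every game with payoffs in $[0,1]$.*

*(iii) Consider a stationary ergodic schedule in which each player revises with positive probability. Crawford's process is almost surely Lyapunov unstable, for every smooth pair $F,G$ as in (2.1) and almost every game without a pure saddle point, if and only if the schedule is not almost surely a rota.*

## 6. CONCLUSIONS

Crawford's theorem holds well beyond simultaneous revision, including cases where every linearized revision preserves volume. It holds if a coin decides who revises next. It holds if the players alternate but independently miss their turns with some small positive probability. In its linear form it holds for every deterministic schedule that gives one player an irrational long-run share of the turns. Exact periodic turn-taking is the one stationary ergodic order with both players revising to which it does not extend, and there Crawford's own rule can converge.

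The results have three limits. They are local. They neglect sampling error, as the original model does. For schedules that are not stationary, Theorem 3.1 concerns only the linearized process, and I do not claim nonlinear instability.

Within these limits, timing can take the place of some of the sophistication that Crawford thought learners would need. Players with no memory beyond their current strategies, and no knowledge of the payoff matrix, can converge to a mixed solution. They can do so when something outside the game, such as a fixed calendar, keeps their turns in order.
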